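# On the Best and Worst Erasure Patterns for the Shotgun Sequencing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shotgun sequencing channel with erasures, a binary string of length $n$ is observed through partly erased reads taken at unknown random positions. We ask how the capacity depends on where the erasures fall. The erasure pattern of a read may follow any law that is independent of the data and of the read's position, provided that reads have length $n^{o(1)}$ and about $m=\Theta(\log n)$ visible symbols. The visible symbols may pass through any finite binary-input symmetric channel.

At constant coverage, we determine the largest capacity over all such laws. Without substitution noise it is $\min\{1-e^{-\lambda},\beta\lambda\}$, where $\lambda$ is the number of visible symbols per stored bit and $\beta=\lim(1-\log n/m)^+$. Every law of vanishing additive energy attains the maximum, and one fixed pattern of length $O(\log^2 n)$ attains it with polynomial-time codes. Without substitution noise we also determine the smallest capacity. It is the capacity $1-e^{-\beta\lambda}$ of contiguous reads, and for $\beta>0$ only patterns that are essentially arithmetic progressions attain it. Our upper bound also shows that a published achievable rate for independent erasures is too large for some parameters.

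## I. Introduction

DNA is a dense and durable medium for archival storage, and a long molecule is usually retrieved by shotgun sequencing. The sequencer returns many short *reads* from random places without saying where they came from. This causes two losses. Random reads repeat some symbols and miss others, as quantified by Lander and Waterman [1]. In addition, part of each read is spent on finding its position.

Motahari, Bresler and Tse [2] determined when a random string can be assembled from its reads. Ravi, Vahid and Shomorony [3] let the string be a codeword. For binary strings of length $n$, reads of length $\bar L\log n$ with $\bar L>1$, and coverage depth $c$, they showed that the capacity is $1-e^{-c(1-1/\bar L)}$. For non-overlapping noisy reads, the capacity was found in a range of parameters by Shomorony and Heckel [4], and for all parameters of the binary symmetric shuffling channel by Liu and Raviv [5].

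Narayanan, Krishnan and Parekh [6] modelled low-quality base calls as independent erasures of probability $\delta$, and stated an achievable rate for the resulting channel $\mathsf{SSE}(\delta)$. A converse that does not match it was given in [7]. The work [6] also compared long reads containing erasures with shorter clean reads, and suggested that the long reads retain more information about relative positions. This suggestion leads to a design question. If the number of reads and the number of symbols called in each read are fixed, which symbols should be called, and how much does the choice matter? For uncoded sequencing by hybridization, gapped probes are known to outperform contiguous ones [8]. We know of no corresponding result for capacity.

We answer this question for data-independent erasure laws on reads of length $n^{o(1)}$ whose number of visible symbols concentrates. With contiguous reads the two losses compound. With well-scattered visible symbols only the larger loss is paid, and no law in this class does better. This holds under any binary symmetric-output noise, and for one explicit pattern it is achieved in polynomial time. In the absence of substitutions, contiguous reads are the worst possible choice, and we identify all laws that are equally bad.

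Our decoder sweeps from left to right and uses decoded bits to place further reads, an idea found in [9], [10]. It also uses the undecoded symbols of reads that are already placed. We show that this sweep can always be scheduled to reach the upper bound for scattered patterns, in the manner of threshold saturation in spatially coupled codes [11]. As in [5], the converse gives the receiver a short description of the law of one read. We analyse it by a symmetrization familiar from multi-sample bounds on mutual information [12]. The worst laws are identified through an entropy recursion and an inverse theorem of Shao and Xu [13].

Section II gives the model and the results. Sections III and IV prove the bounds, Section V treats the worst laws, and Section VI gives the efficient code. Section VII concludes.

*Notation:* Strings are underlined. We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $x^+=\max\{x,0\}$. Symmetric difference is denoted by $\triangle$. Positions are taken modulo $n$, and $\log$ has base 2.

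## II. Channel Description and Main Results

The input is $\underline x\in\{0,1\}^n$, indexed by $\mathbb Z_n$. An *erasure law* is a sequence $\mu=(\mu_n)$ of distributions on subsets of $[0:L-1]$. The channel produces $K$ independent reads. For the $i$th read, it draws a uniform start $S_i\in\mathbb Z_n$ and an independent *pattern* $A_i\sim\mu_n$. Each bit $x_{S_i+a}$ with $a\in A_i$ passes through an independent copy of a channel $W$, giving $y_{i,a}$. The other positions are erased.

The read is $Y_i=(A_i,\underline y_i)$, and the output is $\mathcal Y=(Y_1,\dots,Y_K)$. The starts are not revealed. The reads are i.i.d. given $\underline x$, so it does not matter whether $\mathcal Y$ is a list or a multiset.

The channel $W$ is fixed, with finite output alphabet $\mathcal O$ and capacity $C_W>0$. It is *symmetric*: an involution of $\mathcal O$ exchanges $W(\cdot|0)$ and $W(\cdot|1)$. This includes a base call reported together with its quality score. We call $W$ *noiseless* if it is the identity.

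Throughout, we assume that for some integers $m=m_n$ and constants $\bar m,\lambda>0$,

$$\frac m{\log n}\to\bar m,\qquad \frac{Km}n\to\lambda,\qquad m\le L=n^{o(1)},\qquad \mathbb E\big||A|-m\big|=o(m). \tag{1}$$

A rate $R$ is achievable if, for all large $n$, there are codes with $2^{nR}$ codewords whose average error probability tends to zero. The capacity $C(\mu)$ is the supremum of achievable rates.

Let $J(\nu)$ be the mutual information between a uniform bit and a Poisson$(\nu)$ number of independent observations of it through $W$. Let

$$\beta=\Big(1-\frac1{\bar mC_W}\Big)^+ .$$

For noiseless $W$, we have $C_W=1$ and $J(\nu)=1-e^{-\nu}$.

**Definition 1 (Energy and distance from progressions).** For independent $A,A'\sim\mu_n$, let $r(d)=|A\cap(A'+d)|$. Define

$$\chi=\limsup_{n\to\infty}\frac1{m^3}\,\mathbb E\sum_{d\in\mathbb Z}r(d)^2,\qquad \theta_n=\min_{d\ge1}\ \frac1m\,\mathbb E\min_P|A\triangle P|,$$

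where $P$ ranges over $m$-term arithmetic progressions with difference $d$.

**Theorem 1.** *For every symmetric $W$ and every erasure law satisfying (1),*

$$J(\beta\lambda)\ \le\ C(\mu)\ \le\ C^*\triangleq\min\{J(\lambda),\ \beta\lambda C_W\}, \tag{2}$$

*and*

$$C(\mu)\ \ge\ C^*-3\,(\lambda^4\chi/\bar m)^{1/3}. \tag{3}$$

*In particular, every law with $\chi=0$ has capacity $C^*$.*

**Theorem 2.** *Let $W$ be noiseless, let (1) hold, and let $\bar m>1$. Then $C(\mu)$ equals its lower bound $1-e^{-\beta\lambda}$ if and only if $\liminf_n\theta_n=0$.*

For the next result, take an odd prime $p\in[m:2m]$ and set

$$A^*=\{2pi+(i^2\bmod p): i\in[0:m-1]\},\qquad L=2pm=O(\log^2n). \tag{4}$$

The nonzero differences of $A^*$ are all distinct [14]. Hence the law that always uses $A^*$ has $\chi=0$, and the maximum $C^*$ is attained.

**Theorem 3.** *Let every read use $A^*$, with $W$ symmetric and $m,K$ as in (1). Every rate below $C^*$ is achieved by codes that are encoded and decoded with $n^{O(1)}$ arithmetic operations.*

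**Remark 1.** The term $J(\lambda)$ is the capacity when all starts are revealed. The term $\beta\lambda C_W$ credits each read with $mC_W-\log n$ bits and deducts nothing for overlaps. The ratio $J(\lambda)/\lambda$ decreases from $C_W$ to $0$. So for $\beta>0$ and $\chi=0$ there is a critical coverage. Below it overlaps cost nothing, and above it the unknown starts cost nothing.

For noiseless $W$, storing at rate $R$ requires coverage $\beta^{-1}\ln\frac1{1-R}$ with contiguous reads, and $\max\{\ln\frac1{1-R},R/\beta\}$ with $A^*$. For $\bar m=1.25$ and $R=0.99$, these are $23.0$ and $4.95$. Their ratio is unbounded as $\bar m\downarrow1$ and $R\uparrow1$.

The channel $\mathsf{SSE}(\delta)$ has noiseless $W$, $L=\bar L\log n$, $c=KL/n$, and independent erasures. Thus $\bar m=\bar L(1-\delta)$ and $\lambda=c(1-\delta)$.

**Corollary 1.** *Let $0<\delta<1$. If $\bar L(1-\delta)\le1$, then $C_{\mathsf{SSE}(\delta)}=0$. Otherwise,*

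$$1-e^{-c(1-\delta-1/\bar L)}\ <\ C_{\mathsf{SSE}(\delta)}\ \le\ \min\{1-e^{-c(1-\delta)},\ c(1-\delta-1/\bar L)\}. \tag{5}$$

*As $\delta\to1$ with $\bar m$ and $\lambda$ fixed, the capacity tends to the right side.*

*Proof:* For a fixed progression $P$, the variable $|A\triangle P|$ stochastically dominates a Binomial$(L,\min\{\delta,1-\delta\})$ variable. There are $O(L^3)$ possible sets $P\cap[0:L-1]$. Hoeffding's inequality and a union bound give $\liminf\theta_n>0$. Also, $r(d)$ is Binomial$(L-|d|,(1-\delta)^2)$ for $|d|<L$, so $\chi=\frac23(1-\delta)$. Now apply Theorems 1 and 2. ∎

The left side of (5) is the capacity for the same number of clean reads of length $(1-\delta)L$. When the numbers of reads are equal, the advantage of long reads suggested in [6] therefore holds at every coverage.

**Remark 2.** Theorem 1 of [6] asserts that all rates below

$$1-e^{-c(1-\delta)}-(1-\delta)\Big(e^{-c\left(1-\frac1{\bar L(1-\delta)}\right)}-e^{-c}\Big)$$

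are achievable. At $\bar L=1.75$, $\delta=0.3$, $c=1$, this exceeds $0.178$, while (5) bounds the capacity by $0.129$. That theorem is thus incorrect as stated. Lemma 4 of [6] takes the probability that a read is compatible with $t$ given bits to be $2^{-t}$. Since the read has its own erasures, the probability is $((1+\delta)/2)^t$.

## III. Achievability (Lower Bounds in Theorem 1)

### A. Outline and a Reduction to Entropies

We use a uniformly random codebook. Its performance is governed by the uncertainty that the reads leave about the string and the starts together. We bound this uncertainty by revealing bits and starts from left to right. The start of a read is revealed only when it can already be guessed from the past, so revealing it costs almost nothing.

Let $H_n=H(\underline X,S_1,\dots,S_K\mid\mathcal Y)$ for uniform $\underline X$. Let $I_n$ be the maximum of $I(\underline X;\mathcal Y)$ over all input distributions. The following lemma is proved in Appendix B.

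**Lemma 1.**

*a) $\liminf(1-H_n/n)\le C(\mu)\le\liminf I_n/n$.*

*b) If the patterns $A,\tilde A$ of two laws can be coupled so that $\mathbb E|A\triangle\tilde A|=o(m)$, then their values of $H_n$ differ by $o(n)$, and so do their values of $I_n$.*

Trim or pad each pattern to exactly $m$ elements. This changes $H_n$ and $I_n$ by $o(n)$, and $\theta_n$ by $o(1)$. It does not increase $\chi$. Indeed, $\sum_dr(d)^2$ counts the solutions of $a_1-a_1'=a_2-a_2'$, and an added element takes part in at most $2m^2$ of them. All our capacity bounds go through $H_n$ and $I_n$, so from now on we assume $|A|=m$. We write $\rho=K/n=\Theta(1/\log n)$.

### B. Schedules and Scores: Definitions and Terminology

Let $Q$ be the output law of $W$ under a uniform input. Let $g(N)$ be the mutual information between a uniform bit and $N$ observations of it. The increment $\gamma(N)=g(N+1)-g(N)$ lies in $[0,1]$ and is nonincreasing, because the observations are i.i.d. given the bit. For $N\sim$ Poisson$(\nu)$, we have $J(\nu)=\mathbb Eg(N)$ and $J'(\nu)=\mathbb E\gamma(N)$. Thus $J'$ takes values in $[0,1]$, is nonincreasing, and is 1-Lipschitz.

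**Definition 2 (Schedule).** A *schedule* assigns an integer $z(A)\in[-L:L]$ to every pattern. The *time* of read $i$ is $T_i=S_i+z(A_i)$, and $\mathcal M_\tau=\{i:T_i=\tau\}$. For $u\in\mathbb Z$, put

$$\Lambda(u)=\rho\,\mathbb E\,|\{a\in A:a-z(A)>u\}|,\qquad \varphi(u)=\begin{cases}J'(\Lambda(u)),&u\ge0,\\0,&u<0.\end{cases}$$

The time $T_i$ is uniform and independent of $A_i$. The function $\varphi$ is nondecreasing, with values in $[0,1]$.

For $u\ge0$, let $V_{\tau,u}$ be the list of observations of $X_{\tau+u}$ in reads with times in $[\tau-2L:\tau-1]$. A read that sees this bit through $a\in A$ has time $\tau+u-(a-z(A))$. This lies in the stated interval exactly when $a-z(A)>u$. The length of $V_{\tau,u}$ is therefore Binomial$(K,\Lambda(u)/K)$. This is within $o(1)$ of Poisson$(\Lambda(u))$ in total variation, uniformly in $u$.

**Definition 3 (Score).** For $u<0$, let $\pi_{\tau,u}=W(\cdot|X_{\tau+u})$. For $u\ge0$, let $\pi_{\tau,u}=\sum_x\Pr(X_{\tau+u}=x\mid V_{\tau,u})W(\cdot|x)$. The *score* of read $i$ at time $\tau$ is

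$$\sigma_\tau(i)=\sum_{a\in A_i}\log\frac{\pi_{\tau,\,a-z(A_i)}(y_{i,a})}{Q(y_{i,a})}.$$

Fix $\epsilon>0$. The guess $\hat{\mathcal M}_\tau$ is the set of reads outside $\mathcal M_{\tau-2L}\cup\dots\cup\mathcal M_{\tau-1}$ whose score is at least $(1+\epsilon)\log n$.

### C. Concentration Results and Bounds on Quantities

Put $b=mC_W-(1+2\epsilon)\log n$. Call a schedule *feasible* if

$$\sum_{a\in A}\varphi(a-z(A))\le b\quad\text{for every pattern }A. \tag{6}$$

The left side measures the new information that a read brings at its time. The rest of its information is used to recognize it. The next lemma is the main step.

**Lemma 2.** *If $b\ge0$, there is a feasible schedule with $J(\Lambda(0))\ge\min\{J(\rho m),\rho b\}-o(1)$.*

*Proof:* The schedule $z\equiv L$ is feasible. Choose a feasible schedule that minimizes $\sum_Az(A)$. Lowering one value $z(A)$ can only increase $\Lambda$ and decrease $\varphi$, so it preserves (6) for all other patterns. Minimality therefore gives

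$$z(A)>-L\quad\Longrightarrow\quad\sum_{a\in A}\varphi(a-z(A)+1)>b. \tag{7}$$

Suppose that $z(A_0)=-L$ for some $A_0$. Then (6) gives $m\varphi(L)\le b$. If some $A$ had $z(A)\ge0$, the sum in (7) would be at most $m\varphi(L)$, a contradiction. Hence $z$ is negative everywhere, and $\Lambda(0)=\rho m$.

Otherwise, (7) applies to every pattern. The increments of $\varphi$ are nonnegative and sum to at most 1, and the elements of $A$ are distinct. Hence $\sum_{a\in A}\varphi(a-z(A))>b-1$. Moreover,

$$\Lambda(u-1)-\Lambda(u)=\rho\Pr(u+z(A)\in A)\le\rho .$$

Averaging over $A$, and using that $J'$ and $J$ are 1-Lipschitz, we get

$$\rho(b-1)\le\sum_{u\ge0}\big(\Lambda(u-1)-\Lambda(u)\big)J'(\Lambda(u))\le J(\Lambda(-1))+\rho\Lambda(-1)\le J(\Lambda(0))+\rho+\rho^2m .$$

Both $\rho$ and $\rho^2m$ tend to zero. ∎

**Lemma 3.** *For every schedule, $\mathbb E|\hat{\mathcal M}_\tau\setminus\mathcal M_\tau|\le\rho n^{-\epsilon}$.*

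*Proof:* Condition on all starts and patterns. Let read $i$ have $T_i=\tau+D$ with $D\in[1:n-2L-1]$. This read contributes to no $V_{\tau,u}$. Put $j_a=\tau+a-z(A_i)$. The factor of $2^{\sigma_\tau(i)}$ indexed by $a$ compares a prediction for position $j_a$ with an observation of position $j_a+D$.

For the largest $a$, position $j_a+D$ occurs nowhere else in the product. So $y_{i,a}$ has law $Q$ and is independent of everything else in the product. Averaging over it replaces its factor by 1. Repeating this in decreasing order of $a$ gives $\mathbb E\,2^{\sigma_\tau(i)}=1$. By Markov's inequality, the read is accepted with probability at most $n^{-1-\epsilon}$. Sum over the $K$ reads. ∎

**Lemma 4.** *For a feasible schedule, $\Pr(i\notin\hat{\mathcal M}_\tau\mid T_i=\tau)\le\lambda\bar m^2\chi/\epsilon^2+o(1)$.*

*Proof:* Condition on $T_i=\tau$ and $A_i=A$, and write the score as $\sum_{a\in A}\xi_a$. Given all starts and patterns, the $\xi_a$ concern distinct positions and are independent. They satisfy

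$$\xi_a\le1,\qquad\mathbb E\,2^{-\xi_a}\le1, \tag{8}$$

since $\pi_{\tau,u}\le2Q$ and $\pi_{\tau,u}$ is the conditional law of $y_{i,a}$, where $u=a-z(A)$. Their variances are thus uniformly bounded.

The conditional mean of $\xi_a$ is $C_W$ if $u<0$. If $u\ge0$, it is $C_W-\gamma(N_u)$, where $N_u$ is the length of $V_{\tau,u}$. Averaging over the other $K-1$ reads and using (6), the mean score is at least $(1+2\epsilon)\log n-o(m)$.

Deleting another read changes $\sum_a\gamma(N_{a-z(A)})$, summed over $a\ge z(A)$, by at most the number of positions it shares with read $i$. By the Efron–Stein inequality (Appendix A), the variance of the score given $A$ is at most

$$O(m)+\rho\,\mathbb E_{A'}\sum_d|A\cap(A'+d)|^2 .$$

The average of this over $A$ is at most $(\lambda\chi+o(1))m^2$. Apply Chebyshev's inequality given $A$, and average. ∎

### D. Detailed Proof of Achievability

Suppose that the probability in Lemma 4 is at most $\eta+o(1)$, and fix $\eta'>\eta$. By Lemma 3, the set $\mathcal M_\tau\triangle\hat{\mathcal M}_\tau\subseteq[K]$ has expected size at most $\rho\eta'$ for large $n$. With $h$ the binary entropy function, its entropy is at most

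$$Kh(\eta'/n)\le\rho\eta'\log(en/\eta')=\lambda\eta'/\bar m+o(1).$$

Given $\mathcal Y$, the pairs $(X_\tau,\mathcal M_\tau)$ for $\tau\in[0:n-1]$ determine the string and all starts. Apply the chain rule to them in this order. The first $2L$ pairs contribute $O(L)=o(n)$. For $\tau\ge2L$, the earlier pairs and $\mathcal Y$ determine $\hat{\mathcal M}_\tau$ and $V_{\tau,0}$. Also $H(X_\tau\mid V_{\tau,0})=1-J(\Lambda(0))+o(1)$. Lemma 1 now gives, as $\eta'\downarrow\eta$,

$$C(\mu)\ge\liminf_nJ(\Lambda(0))-\lambda\eta/\bar m. \tag{9}$$

Both lower bounds are trivial if $\beta=0$, so assume $\beta>0$. Lemmas 2 and 4 together with (9) yield

$$C(\mu)\ge C^*-\frac{2\epsilon\lambda}{\bar m}-\frac{\lambda^2\bar m\chi}{\epsilon^2}.$$

If $\lim\rho b\le0$, Lemma 2 may not apply, but then the right side is nonpositive. Choosing $\epsilon=(\lambda\bar m^2\chi)^{1/3}$, or letting $\epsilon\to0$ when $\chi=0$, proves (3).

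For the left side of (2), take $\epsilon$ small and put $k'=\lceil(1+2\epsilon)\log n/C_W\rceil<m$. Let $z(A)$ be the $(k'+1)$th smallest element of $A$, so that $\Lambda(0)=\rho(m-k'-1)$. Keep only the $k'$ terms of the score with $a<z(A)$. The proof of Lemma 3 is unchanged. The score of a read at its own time is now a sum of $k'$ i.i.d. terms of mean $C_W$, so (9) holds with $\eta=0$. Letting $\epsilon\to0$ gives $C(\mu)\ge J(\beta\lambda)$. ∎

## IV. Converse (Upper Bound in Theorem 1)

Let $\underline X$ have any distribution. If the starts are revealed, each bit is observed a Binomial$(K,m/n)$ number of times. Repeated observation through $W$ is a symmetric channel, so $N$ observations carry at most $g(N)$ bits. Hence $I_n\le nJ(\lambda)+o(n)$.

For the other bound, let $M=\lfloor n/(L\log n)\rfloor$, so that $\log M=(1-o(1))\log n$. Draw independent uniform positions $U_1,\dots,U_M$. Let $Z$ list the $M$ substrings of $\underline X$ of length $L$ that start there. The reads are i.i.d. given $(\underline X,Z)$, so

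$$I(\underline X;\mathcal Y)\le H(Z)+K\,I(\underline X;Y_1\mid Z)\le\frac n{\log n}+K\,I(\underline X;Y_1\mid Z). \tag{10}$$

Put $U_0=S_1$ and $A=A_1$. For $\underline y\in\mathcal O^m$, define

$$w_t(\underline y)=W^m(\underline y\mid X_{U_t+A}),\qquad p(\underline y)=\frac1n\sum_sW^m(\underline y\mid X_{s+A}),$$

$$\bar w=\frac1{M+1}\sum_{t=0}^Mw_t,\qquad q=\frac12Q^m+\frac1{2M}\sum_{t=1}^Mw_t .$$

The law of $\underline y_1$ given $(\underline X,Z,A)$ is $p$, and $q$ is a distribution determined by $(Z,A)$. Therefore, with all functions evaluated at $\underline y_1$,

$$I(\underline X;Y_1\mid Z)\le\mathbb E\log\frac pq=\mathbb E\log\frac p{\bar w}+\mathbb E\log\frac{\bar w}q. \tag{11}$$

Fix $\underline X$ and $A$. The positions $U_0,\dots,U_M$ are exchangeable, so

$$\mathbb E\,\frac p{\bar w}=\sum_{\underline y}p(\underline y)\,\mathbb E\Big[\frac{w_0(\underline y)}{\bar w(\underline y)};\ \bar w(\underline y)>0\Big]=\sum_{\underline y}p(\underline y)\Pr(\bar w(\underline y)>0)\le1 .$$

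By Jensen's inequality, the first term on the right of (11) is nonpositive.

For the second term, put $\imath=\log(w_0/Q^m)$. Then $\bar w/q\le2(1+2^{\imath}/M)$. By the symmetry of $W$, for every input, $\imath$ is a sum of $m$ bounded i.i.d. terms of mean $C_W$. Thus

$$I(\underline X;Y_1\mid Z)\le2+\mathbb E(\imath-\log M)^+\le(mC_W-\log n)^++o(\log n).$$

Substituting in (10) gives $I_n\le n\beta\lambda C_W+o(n)$. Lemma 1 completes the proof of Theorem 1. ∎

## V. The Worst Erasure Laws (Proof of Theorem 2)

In this section $W$ is noiseless and $\bar m>1$. Put $k=\lceil\log n\rceil$ and $w=m-k$, so that $w/m\to\beta$. With $r(d)$ as in Definition 1, let

$$\Phi=\sum_d(r(d)-k)^+,\qquad\Delta_n=\frac{w^2-\mathbb E\Phi}{m^2}.$$

The following lemma is proved in Appendix C.

**Lemma 5.** *We have $\Delta_n\ge0$. If $\Delta_n\to0$ along a subsequence, then $\theta_n\to0$ along that subsequence.*

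We show that a positive $\Delta_n$ produces a gain over contiguous reads at low coverage, and that later reads cannot cancel this gain.

### A. The Information in One More Read

For uniform $\underline X$, let $E_t=H(\underline X\mid Y^t)$, where $Y^t=(Y_1,\dots,Y_t)$.

**Lemma 6.** *For large $n$, we have $H_n\le E_K+K$, and for $0\le t<K$,*

$$E_{t+1}\le\Big(1-\frac wn\Big)E_t+2, \tag{12}$$

$$E_t-E_{t+1}\ge w-2-\frac tn\,\mathbb E\Phi-\frac{t^2m^4}{n^2k}. \tag{13}$$

*Proof:* For $B\subseteq[0:L-1]$ and distinct $s,s'\in\mathbb Z_n$,

$$\Pr(X_{s+B}=X_{s'+B})=2^{-|B|}. \tag{14}$$

To see this, assume $s'-s\in[1:\lfloor n/2\rfloor]$ and take $a\in B$ in increasing order. Each equation involves a bit $X_{s'+a}$ that is absent from the earlier equations.

Denote the start, pattern and bits of read $t+1$ by $S,A,\underline y$. Then

$$E_t-E_{t+1}=H(\underline y\mid A,Y^t)-H(\underline y\mid A,\underline X)\ge H(\underline y\mid A,Y^t)-\log n. \tag{15}$$

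By (14), two independent starts give the same first $k$ visible bits with probability at most $1/n+2^{-k}\le2/n$. By Jensen's inequality, these $k$ bits have entropy at least $\log n-1$ given $(A,\underline X)$. Hence $H(S\mid\underline X,A,\underline y)\le1$, which gives $H_n\le E_K+K$.

The same $k$ bits have entropy at least $\log n-1$ given $(A,Y^t)$, since $Y^t$ is independent of the new read given $\underline X$. For each of the other $w$ bits, condition further on $S$ and on the $L$ preceding bits of $\underline X$. Its conditional entropy is then

$$\frac1n\sum_jH(X_j\mid X_{j-L},\dots,X_{j-1},Y^t)\ge\frac{E_t-L}n,$$

by the chain rule. Since $wL\le n$, substitution in (15) proves (12).

For (13), also reveal $S_1,\dots,S_t$. Let $N(s)$ be the number of positions of $s+A$ seen by the first $t$ reads. The conditional probability of the observed $\underline y$ is

$$\frac1n\sum_s2^{N(s)-m}\,\mathbb I\{\underline y\text{ agrees with }\underline X\text{ on the seen part of }s+A\}.$$

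Fix all starts and patterns, including $S$, and average over $\underline X$. By (14), the result is at most $2^{-m}(1+2^{N(S)}/n)$. Jensen's inequality gives

$$H(\underline y\mid A,Y^t)\ge m-2-\mathbb E(N(S)-k)^+. \tag{16}$$

Let $r_i$ be the number of positions shared by reads $i$ and $t+1$. Then $N(S)\le\sum_{i\le t}r_i$, and

$$\Big(\sum_ir_i-k\Big)^+\le\sum_i(r_i-k)^++\frac1k\sum_{i\ne j}r_ir_j .$$

Indeed, put $r_i'=\min\{r_i,k\}$ and $R'=\sum_ir_i'$. If $R'\ge k$, then $\sum_{i\ne j}r_i'r_j'\ge R'(R'-k)\ge k(R'-k)$.

Given $(S,A)$, the $r_i$ are independent with mean $m^2/n$. Also $\mathbb E(r_i-k)^+=\mathbb E\Phi/n$. Together with (15) and (16), this proves (13). ∎

### B. Laws Far from Progressions

Suppose that $\liminf\theta_n>0$. By Lemma 5, $\Delta=\liminf\Delta_n>0$. Fix $0<\alpha<\min\{\lambda,\Delta/\bar m\}$ and let $t_0=\lfloor\alpha n/m\rfloor$. Summing (13) over $t<t_0$ gives

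$$\limsup\frac{E_{t_0}}n\le1-\alpha\beta+\frac{\alpha^2}2(\beta^2-\Delta)+\frac{\bar m\alpha^3}3\le e^{-\alpha\beta}-\frac{\alpha^2}2(\Delta-\bar m\alpha)<e^{-\alpha\beta}.$$

Here we used $e^{-x}\ge1-x+x^2/2-x^3/6$ and $\bar m>1$. By (12),

$$E_K\le(1-w/n)^{K-t_0}E_{t_0}+2K,$$

and the coefficient of $E_{t_0}$ tends to $e^{-\beta(\lambda-\alpha)}$. Hence $\limsup H_n/n<e^{-\beta\lambda}$, and Lemma 1 gives $C(\mu)>1-e^{-\beta\lambda}$.

### C. Laws Close to Progressions

Suppose that $\theta_n\to0$ along a subsequence, to which we restrict. We adapt the island converse of [3]. By Lemma 1(b), we may assume that every pattern is an $m$-term progression with the same difference $d\le L$. Since the starts are uniform, we may take $A=\{0,d,\dots,(m-1)d\}$.

The map $j\mapsto j+d$ splits $\mathbb Z_n$ into at most $d$ cycles, along which the reads are contiguous. Order the reads on each cycle by their starts. Cut between consecutive reads whose starts are more than $w$ steps apart, and cut once in any cycle that has reads but no cut. Merge each resulting group into a string, called an *island*. The multiset of reads is determined by three items.

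1. The multiset of $k$-bit prefixes of the islands. This takes at most $\log\binom{2^k+K}K=O(K\log\log n)$ bits.
2. For each read, the gap to the next read of its island or an end marker, with islands listed in the order of their prefixes. This takes at most $K\log(w+2)$ bits.
3. The remaining bits of the islands.

Item 3 has at most $dm+\sum\min\{\text{gap},w\}$ bits, where the sum runs over all gaps between consecutive starts. This sum counts the positions that lie among the first $w$ positions of some read. Its mean is $n(1-(1-w/n)^K)$.

The entropy of the multiset is therefore at most $n(1-e^{-\beta\lambda})+o(n)$ for every input distribution. This bounds $I_n$ along the subsequence. Lemma 1 and (2) give $C(\mu)=1-e^{-\beta\lambda}$. ∎

## VI. An Efficient Code (Proof of Theorem 3)

### A. Outline of the Coding Scheme

Fix $0<R<R_1<C^*$. Choose $\epsilon>0$ and $\nu_0$ with

$$R_1<J(\nu_0)<C^*-2\epsilon\lambda/\bar m .$$

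Take the schedule of Lemma 2, which is now a single integer $z=z(A^*)$, and put $\ell=\lceil\sqrt m\rceil$. Since $\Lambda(u)\ge\Lambda(0)-\rho u$, we have $\Lambda(u)\ge\nu_0$ for $0\le u<\ell$ and large $n$.

- **Inner code.** Consider the channel that gives a Poisson$(\nu_0)$ number of observations of a bit. Keeping at most a large constant number of them gives a finite channel of capacity above $R_1$. Take a code for it of length $\ell$ that carries $\lceil R_1\ell\rceil$ bits with error probability $2^{-\Omega(\ell)}$.
- **Segments.** Divide the string into segments of length $G=\Theta(\log^4n)$, ignoring a remainder. Each consists of $5L$ zeros, called the *pilot*, followed by inner codewords.
- **Outer code.** Regard the data bits of a segment as one finite-field symbol. Encode across segments with a Reed–Solomon code of fixed rate in $(R/R_1,1)$.
- **Dither.** Add, modulo 2, a uniformly random string known to the decoder.

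The rate exceeds $R$ for large $n$, and the transmitted string is uniform.

### B. Decoding Algorithm

Positions and times are measured from the beginning of a segment. The *pilot score* is the score of Definition 3 with $\pi_{\tau,u}=W(\cdot|X_{\tau+u})$ for every $u$. For $\tau\in[L:3L-1]$ it involves only pilot bits.

> **Algorithm 1**
>
> For each segment, perform steps 1 and 2.
>
> 1. For $\tau\in[L:3L-1]$, assign time $\tau$ to every read whose pilot score is at least $(1+\epsilon)\log n$.
> 2. For $\tau=3L,\dots,G-1$:
>    - Form the lists $V_{\tau,u}$ from the reads assigned to the previous $2L$ times.
>    - If an inner block starts at $\tau$, decode it by maximum likelihood from $V_{\tau,0},\dots,V_{\tau,\ell-1}$.
>    - Compute $\hat{\mathcal M}_\tau$ from the decoded bits and the assigned reads, and assign time $\tau$ to its members.
>
> Finally, decode the outer code.

The scores take $O(nKm)$ operations, each inner block takes $n^{o(1)}$ candidate codewords, and Reed–Solomon decoding is polynomial. Encoding is polynomial as well.

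### C. Probability of Error

Until its first error in a segment, the algorithm computes the quantities of Section III from the true past. It therefore suffices to bound three events defined through the true past.

*A wrong read is accepted.* Lemma 3 covers step 2. Its proof also covers pilot scores: if the shift $D$ lies in $[-2L:-1]$, eliminate the factors in increasing order of $a$ instead. The total probability is at most $Gn^{-\epsilon}=o(1)$.

The other two events involve only reads that start in an interval of length $O(G)$. The numbers of reads starting at these positions are within total variation $O(KG^2/n^2)=o(1)$ of independent Poisson$(\rho)$ variables. We use this Poisson model.

*A correct read is missed.* Consider a read with start $s$. Earlier reads that see position $s+a$ have starts $s+a-a'$, with $a'\in A^*$ and $a'>a$. The differences of $A^*$ are distinct, so these sets of starts are disjoint for different $a$. The terms $\xi_a$ are therefore independent even without conditioning on the other starts. Their means sum to at least $(1+2\epsilon)\log n$ by (6), and they have uniformly exponential tails by (8). The Chernoff bound gives a miss probability of $2^{-\Omega(m)}$. The same holds for pilot scores, since $b\ge0$. The total probability is at most $G2^{-\Omega(m)}=o(1)$.

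*An inner block is decoded wrongly.* Consecutive elements of $A^*$ differ by more than $p\ge\ell$, so no read sees two bits of one block. The bits thus receive independent Poisson numbers of observations, each of mean at least $\nu_0$. The dither can be removed by the symmetry of $W$, and the inner message is uniform. Maximum likelihood therefore does at least as well as on the channel for which the inner code was chosen. The total probability is at most $G2^{-\Omega(\ell)}=o(1)$.

Each segment thus fails with probability $o(1)$. By Markov's inequality, with probability $1-o(1)$ the fraction of failed segments is within the correction radius of the outer code. Some fixed dither does at least as well as the average. ∎

## VII. Conclusion

For reads of length $n^{o(1)}$ with a given logarithmic number of visible symbols, we determined the largest capacity over data-independent erasure laws under symmetric noise, and attained it with one pattern and polynomial-time codes. Without substitutions, we also determined the smallest capacity and all laws that attain it.

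Three questions are not settled here. We do not know whether contiguous reads remain the worst under substitution noise, where $J(\beta\lambda)$ is proved only as a lower bound. We have not shown that the capacity of $\mathsf{SSE}(\delta)$ is monotone in $\delta$ at fixed $\bar m$ and $\lambda$. Finally, our converse needs $L=n^{o(1)}$, so it does not cover random patterns spread over a polynomial length.

## Appendix A: Results Used in This Work

**Efron–Stein inequality** [15, Theorem 3.1]. Let $F$ be a square-integrable function of independent variables, and let $F_i$ be any square-integrable function of all but the $i$th. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$.

**Information-spectrum achievability** [16]. Suppose that, for some input distributions, the information density $\log\frac{P(\mathcal Y|\underline X)}{P(\mathcal Y)}$ exceeds $nR$ with probability tending to 1. Then every rate below $R$ is achievable.

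**Robust Freiman theorem** [13, Theorem 1.1]. Let $\varepsilon>0$, and let $B,B'\subset\mathbb Z$ have size $w\ge\max\{3,2\varepsilon^{-1/2}\}$. Let $\Gamma\subseteq B\times B'$ satisfy $|\Gamma|\ge(1-\varepsilon)w^2$, and put $\Sigma=\{x+x':(x,x')\in\Gamma\}$. Suppose that $|\Sigma|<\big(\frac{3+\sqrt5}2-11\sqrt\varepsilon\big)w$. Then there are arithmetic progressions $P,P'$ with the same difference and sizes at most $|\Sigma|-(1-5\sqrt\varepsilon)w$, such that $|B\cap P|$ and $|B'\cap P'|$ are at least $(1-\sqrt\varepsilon)w$.

## Appendix B: Proof of Lemma 1

For part b), couple the two channels with the same starts and the same noise on $A_i\cap\tilde A_i$. Telling either receiver the other's patterns gives it no information about the input or the starts. The symbols that it then lacks have entropy at most $K\,\mathbb E|A\triangle\tilde A|\log|\mathcal O|=o(n)$. Both claims follow.

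In part a), the upper bound is Fano's inequality. For the lower bound, the decoder may discard symbols so that $|A|\le m$, and by part b) this changes $H_n$ by $o(n)$. Let $\underline X$ be uniform, and let $F=-\log P(\underline y_1,\dots,\underline y_K\mid A_1,\dots,A_K)$. Keeping only the true start in each read's likelihood shows that the information density is at least

$$F+\sum_i\log W^{|A_i|}(\underline y_i\mid X_{S_i+A_i})-K\log n. \tag{17}$$

Expanding the joint entropy of the input, the starts and the reads in two ways shows that (17) has mean $n-H_n$. By symmetry, the middle sum has i.i.d. terms, so its variance is $O(Km^2)$. It remains to show that $\operatorname{Var}F=o(n^2)$.

For $B\subseteq[K]$, define $F_B$ like $F$ but with the reads in $B$ omitted. Then $F-F_B\ge0$ is minus the logarithm of the conditional probability of the symbols of those reads. For fixed $B$, it follows that $\Pr(F-F_B>v)\le|\mathcal O|^{m|B|}2^{-v}$. A union bound gives

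$$\Pr\big(\exists B:\ F-F_B>|B|\log(2K|\mathcal O|^m)+v\big)\le2^{-v},\qquad v\ge0 .$$

Hence $\mathbb E(F-F_B)^2=O(\log^2n)(1+\mathbb E|B|^2)$, even when $B$ is random.

Apply the Efron–Stein inequality to the $n$ input bits and the $K$ triples of start, pattern and noise. For the $i$th triple, take $B=\{i\}$. For $X_j$, let $B$ be the set of reads that see position $j$, so that $\mathbb E|B|^2=O(1)$. In each case $F_B$ does not depend on the variable in question. Thus $\operatorname{Var}F=O(n\log^2n)$. Chebyshev's inequality and information-spectrum achievability finish the proof. ∎

## Appendix C: Proof of Lemma 5

Fix patterns $A,A'$. For $i\in[0:k]$, let $A^{(i)}$ be $A$ with its $i$ smallest and $k-i$ largest elements removed. Define $A'^{(i)}$ likewise.

Consider the common elements of $A$ and $A'+d$ that are among the $i$ smallest of either set. They all lie among the $i$ smallest of one of the two sets, namely the one whose $i$th element is larger. The same reasoning applies at the upper end. Hence

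$$|A^{(i)}\cap(A'^{(i)}+d)|\ge(r(d)-k)^+. \tag{18}$$

Summing over $d$ gives $\Phi\le w^2$, a form of Pollard's inequality [17]. Thus $\Delta_n\ge0$.

Now let $\Delta_n\to0$ along a subsequence. With probability $1-o(1)$, we have $\Phi\ge w^2-u^2$, for some deterministic integers $u=o(m)$ with $u\ge2$. Fix such a pair $A,A'$, and let $\mathcal D=\{d:r(d)>k\}$. Pollard's inequality with $k-u$ in place of $k$ gives

$$\Phi+u|\mathcal D|\le\sum_d(r(d)-k+u)^+\le(w+u)^2 .$$

Therefore $|\mathcal D|\le2w+2u$. By (18), at least $w^2-u^2$ pairs in $A^{(i)}\times A'^{(i)}$ have their difference in $\mathcal D$. Apply the robust Freiman theorem to $A^{(i)}$ and $-A'^{(i)}$ with $\varepsilon=u^2/w^2$. It gives progressions $P_i,P_i'$ with a common difference $d_i$ such that

$$|A^{(i)}\triangle P_i|=O(u),\qquad|A'^{(i)}\triangle P_i'|=O(u).$$

To join these progressions, we use one observation. If two progressions have different positive differences, their intersection contains at most half, rounded up, of the terms of the one with the smaller difference.

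Choose $O(1)$ indices running from $0$ to $k$ in steps of at most $w/4$. For consecutive indices $i,i'$, the progressions $P_i$ and $P_{i'}$ have size $w+o(m)$ and share at least $3w/4-o(m)$ terms. By the observation, $d_i=d_{i'}$, and so their union is a progression. The chosen sets $A^{(i)}$ cover $A$. Hence $A$ is within $o(m)$ of an $m$-term progression. The same holds for $A'$, with the same difference.

By the observation again, a pattern that is this close to a progression determines its difference $d(A)$. We have shown that $d(A)$ and $d(A')$ are defined and equal with probability $1-o(1)$. Since $A$ and $A'$ are i.i.d.,

$$\max_d\Pr(d(A)=d)\ge\sum_d\Pr(d(A)=d)^2=1-o(1).$$

Thus $\theta_n\to0$ along the subsequence. ∎
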